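\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}

\title{On the Optimality of Negative Momentum among Deterministic Methods\\ for Smooth Minimax Games with a Stable Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On strongly monotone games, simultaneous negative momentum needs $\kappa^{1.5}$ iterations, while extragradient and optimistic gradient need only $\kappa$. We show that this ranking is reversed when monotonicity is replaced by stability. We consider minimax games whose gradient field $F$ is $L$-Lipschitz with $\|D^2F(z)\|\le L/\|z-z^*\|$, and whose gradient flow converges at rate $\mu=L/\kappa$. The convergence is certified by an unknown Lyapunov function with quadratic growth and an $M$-Lipschitz gradient. For fixed $M$, negative momentum converges globally in $\bigo(\kappa^{1.5}\log(1/\eps))$ iterations. If $M$ exceeds an absolute constant, every deterministic first-order method needs this many queries in high dimension, and extragradient and optimistic gradient with constant step sizes need $\Omega(\kappa^2\log(1/\eps))$. Under analogous bounds on $p$ derivatives of $F$, and for large fixed $M$, the deterministic complexity is $\Theta(\kappa^{1+1/p}\log(1/\eps))$. The hard instances are two-player zero-sum games. We obtain them by embedding a flow without equilibria into gradient descent-ascent dynamics.
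\end{abstract}

\section{Introduction}
Many algorithms for the minimax problem
\begin{equation}\label{eq:problem}
\min_{x\in\real^n}\max_{y\in\real^m} f(x,y)
\end{equation}
are discretizations of the flow $\dot x=-\nabla_xf$, $\dot y=\nabla_yf$. Suppose that the gradient is $L$-Lipschitz and the flow converges at rate $\mu$, and let $\kappa=L/\mu$. The flow may turn about $\kappa$ times around the equilibrium before it halves its distance to it. Small discretization errors can therefore outweigh its progress.

For strongly-convex strongly-concave $f$, the cost of discretization is well understood. Up to a factor $\log(1/\eps)$, gradient descent-ascent (GDA) needs $\kappa^2$ iterations. Extragradient (EG) and optimistic GDA (OGDA) need $\kappa$, which is optimal \citep{mokhtari,azizian}. \citet{zhangwang} placed the negative momentum method of \citet{gidel}, with simultaneous updates, strictly between the two: its best local complexity is $\Theta(\kappa^{1.5})$.

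Their local analysis uses only the eigenvalues of the Jacobian at the equilibrium. It applies equally to nonconvex-nonconcave games whose flow is exponentially stable. This suggests a global question.
\begin{center}
\emph{If all we know is that the gradient flow is stable, what does it cost to find the equilibrium?}
\end{center}
We answer this for deterministic methods. Stability will mean that there is a Lyapunov function, unknown to the algorithm, with quadratic growth and an $M$-Lipschitz gradient. Smoothness of order $p$ will mean scale-invariant bounds on $p$ derivatives of the gradient field. For every fixed $M$ above a constant depending on $p$, we prove that the dimension-free complexity is
\[
\Theta\big(\kappa^{1+1/p}\log(1/\eps)\big).
\]
So the complexity $\kappa$ that the local theory predicts is not attained at any finite order of smoothness. For $p=1$, GDA is optimal. For $p=2$ the exponent is $1.5$, which raises a second question.
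\begin{center}
\emph{Is the suboptimal rate of negative momentum the optimal rate for this class?}
\end{center}
It is. With the parameter scaling that is best for monotone games, negative momentum is a second-order integrator of the flow, and it meets our lower bound for $p=2$. EG and OGDA with constant step sizes need $\Omega(\kappa^2)$ iterations on the same class. Their discretization error is helpful when the Lyapunov function is the squared distance, but it can be harmful for other Lyapunov functions.

Most of the work lies in the lower bound. A hard instance must keep the flow moving quickly wherever the algorithm looks. Constructions from fixed point theory achieve this for general vector fields, but the field of a zero-sum game has to come from a single function $f$. We realize such a construction as a gradient flow of a Lorentzian metric. We then flatten the metric by giving both players additional fast variables.

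\textbf{Organization.} Section~\ref{sec:prelim} defines the class of games. Section~\ref{sec:upper} gives the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:eg} treats EG and OGDA. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $D^i$ for the $i$-th derivative, measured in operator norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $p$, but not on $\kappa$, $\eps$ or the dimension. We write $a\asymp b$ if $cb\le a\le Cb$. An \emph{involution} is a self-adjoint operator whose square is the identity. We fix a smooth nonincreasing cutoff $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$.

\begin{table}[t]
\centering
\caption{Worst-case number of gradient evaluations, without the factor $\log(1/\eps)$. The named methods use tuned constant parameters. In the last column $M$ is a sufficiently large constant.}
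\medskip
\begin{tabular}{|c|c|c|}\hline
Method & Strongly monotone & Stable flow, $p=2$\\\hline
GDA & $\Theta(\kappa^2)$ & $\Theta(\kappa^2)$\\\hline
EG, OGDA & $\Theta(\kappa)$ & $\Omega(\kappa^2)$ (Proposition~\ref{prop:eg})\\\hline
Negative momentum & $\Theta(\kappa^{1.5})$ & $\bigo(\kappa^{1.5})$ (Theorem~\ref{thm:nm})\\\hline
Any deterministic method & $\Omega(\kappa)$ & $\Omega(\kappa^{1.5})$ (Theorem~\ref{thm:lower})\\\hline
\end{tabular}
\end{table}

\subsection{Minimax Games with a Stable Gradient Flow}
Let $z=(x,y)$ and $J=\mathrm{diag}(I,-I)$. The gradient field of \eqref{eq:problem} is $F=J\nabla f$, and $\Phi_t$ denotes the flow of $\dot z=-F(z)$. Any involution $J$ defines a minimax game in this way, with its two eigenspaces as the two players. We make two assumptions about $f$ and a point $z^*$.

\begin{assumption}[Smoothness of order $p$]\label{ass:smooth}
The field $F$ is $C^p$, and $\|D^iF(z)\|\le L\|z-z^*\|^{1-i}$ for $1\le i\le p$ and all $z\ne z^*$.
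\end{assumption}

\begin{assumption}[Stability]\label{ass:stable}
There is a function $V$ with $M$-Lipschitz gradient such that $V(z^*)=0$ and, for all $z$,
\[
V(z)\ge\tfrac12\|z-z^*\|^2,\qquad \ip{\nabla V(z)}{F(z)}\ge2\mu V(z).
\]
\end{assumption}

We denote this class of games by $\cF_p(L,\mu,M)$ and set $\kappa=L/\mu$. For $p=1$, Assumption~\ref{ass:smooth} says that $F$ is $L$-Lipschitz. The higher bounds are weighted so that the class is invariant under dilations about $z^*$. Assumption~\ref{ass:stable} gives
\begin{equation}\label{eq:flow}
\|\Phi_t(z)-z^*\|\le\sqrt M e^{-\mu t}\|z-z^*\|.
\end{equation}
In particular $z^*$ is the only zero of $F$, and $\kappa,M\ge1$.

\begin{examp}
If $f$ is $\mu$-strongly-convex and $\mu$-strongly-concave, Assumption~\ref{ass:stable} holds with $V=\frac12\|z-z^*\|^2$ and $M=1$. If $F(z)=Az$, and $A^\top P+PA\succeq2\mu P$ for some $I\preceq P\preceq MI$, it holds with $V=\frac12z^\top Pz$. In general $V$ need not be quadratic or convex.
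\end{examp}

\begin{rem}
Differentiating \eqref{eq:flow} at $z^*$ shows that the eigenvalues of $DF(z^*)$ lie in $\{|\lambda|\le L,\ \Re\lambda\ge\mu\}$. This is the region studied by \citet{zhangwang}, so their local upper bound holds on $\cF_p(L,\mu,M)$.
\end{rem}

\subsection{First-Order Methods}
\begin{definition}
A \emph{deterministic first-order method} is given the dimensions, the parameters of the class, a target $\eps$ and a starting point $z_0$. It queries $f$ and $\nabla f$ at points that depend arbitrarily on earlier answers, and returns a point $\hat z$. It succeeds if $\|\hat z-z^*\|\le\eps\|z_0-z^*\|$.
\end{definition}
There is no linear span restriction, and the method may treat the players differently. Alternating updates are therefore included. Three methods with step size $\eta$ will appear:
\begin{align}
\text{momentum:}\quad & z_{t+1}=z_t+\beta(z_t-z_{t-1})-\eta F(z_t),\label{eq:nm}\\
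\text{OGDA:}\quad & z_{t+1}=z_t-\eta F(2z_t-z_{t-1}),\qquad z_{-1}=z_0,\notag\\
\text{EG:}\quad & z_{t+1}=z_t-\eta F(z_t-\eta F(z_t)).\notag
\end{align}

\section{Integration-based Iterative Methods}\label{sec:upper}
A method that follows the flow accurately makes progress for every Lyapunov function at once.

\begin{lemma}\label{lem:track}
Under Assumption~\ref{ass:stable}, the function $W=\sqrt{2V}$ satisfies $\|z-z^*\|\le W(z)\le\sqrt M\|z-z^*\|$. If $\|z^+-\Phi_h(z)\|\le\delta\|z-z^*\|$, then
$W(z^+)\le(e^{-\mu h}+\sqrt M\delta)\,W(z)$.
\end{lemma}

GDA has $\delta=\bigo(h^2L^2)$, which allows $hL\asymp1/\kappa$. At $\beta=-1$, the update \eqref{eq:nm} is the leapfrog scheme. It has second order, but it also has an undamped mode that changes sign at every step. Taking $1+\beta\asymp hL$ damps this mode and keeps $\delta=\bigo(h^3L^3)$.

\begin{theorem}[Global Rate of Negative Momentum]\label{thm:nm}
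Let $f\in\cF_2(L,\mu,M)$ and set
\[
h=\frac{1}{100\,L\,M^{1/4}\sqrt\kappa},\qquad\beta=-1+4hL,\qquad\eta=(1-\beta)h .
\]
From any $z_0$, take $z_1=z_0-hF(z_0)$ and continue with \eqref{eq:nm}. Then, for all $t$,
\[
\|z_t-z^*\|\le2\sqrt M\Big(1-\frac{1}{200\,M^{1/4}\kappa^{1.5}}\Big)^t\|z_0-z^*\|.
\]
\end{theorem}

\begin{rem}
The proof uses the bound on $D^2F$ only within distance $2\sqrt M\|z_0-z^*\|$ of $z^*$. It therefore covers the usual assumption $\|D^2F\|\le L_2$, with $L$ replaced by $\max\{L,2\sqrt ML_2\|z_0-z^*\|\}$.
\end{rem}

Other orders of smoothness are handled by a classical integrator.

\begin{prop}\label{prop:upper}
For every $p\ge1$ and $\eps\le1/2$, some deterministic first-order method succeeds on $\cF_p(L,\mu,M)$ with at most $CM^{1/(2p)}\kappa^{1+1/p}\log(M/\eps)$ queries. For $p=1$ the method is GDA.
\end{prop}

\section{Optimality of Negative Momentum}\label{sec:lower}
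An algorithm is not obliged to follow the flow. It can average its iterates, minimize $\|F\|$, or use the values of $f$. To defeat all such strategies we first build, in infinite dimensions, a game whose flow is bounded and never slows down. We then hide a weak drift toward an equilibrium inside it, and finally return to finite dimensions. In this section and in the appendices the players are recorded only through $J$, and the letters $x,y$ are reused.

We begin with a general vector field.

\begin{lemma}\label{lem:base}
There are smooth maps $G:\ell^2\to\ell^2$ and $\Psi_0:\ell^2\to\real$, all of whose derivatives are bounded on bounded sets, with the following properties.
\begin{enumerate}
\item $G(\xi)=\xi$ and $\Psi_0(\xi)=\frac12\|\xi\|^2$ for $\|\xi\|\ge2$.
\item $\ip{G}{\nabla\Psi_0}\ge\|\nabla\Psi_0\|^2$ everywhere.
\item On the set $\{\|\nabla\Psi_0\|<c\}$ there is a smooth function $\tau_0$ with $\ip{G}{\nabla\tau_0}\le-c$. Its derivatives of each positive order are bounded.
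\end{enumerate}
Consequently $\|G(\xi)\|\ge c(1+\|\xi\|)$.
\end{lemma}

Along the flow of $-G$, either the potential $\Psi_0$ decreases at a constant rate, or the \emph{phase} $\tau_0$ advances at a constant rate. The phase is unbounded, although the orbits are bounded. We need this behavior at every scale $\sqrt s$.

\begin{definition}\label{def:trap}
Let $u$ range over a Hilbert space, let $s>0$, and let $\rho(u,s)>0$ be a weight. A smooth map $\varphi(u,s)$ has \emph{order $m$} if $\|D_u^i\partial_s^j\varphi\|\le C_{ij}\rho^{m-i-2j}$ for all $i,j\ge0$. A field $F(u,s)$ and a function $\Psi(u,s)$ form a \emph{trap} if the following hold, with gradients taken in $u$.
\begin{description}
\item[(T1)] $\ip{F}{\nabla\Psi}\ge c\|\nabla\Psi\|^2$ and $\Psi\ge c\|u\|^2-Cs$.
\item[(T2)] For some $c_0>0$, on the set $\{\|\nabla\Psi\|<c_0\rho\}$ we have $\|u\|^2\le Cs$, and there is a smooth function $\tau$ on this set with $\ip{F}{\nabla\tau}\le-c$. It satisfies the bounds of order $0$ for $i+j\ge1$.
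\end{description}
\end{definition}

The next lemma is the main step. It shows that a zero-sum game can be a trap.

\begin{lemma}[Minimax Trap]\label{lem:trap}
There are a Hilbert space $\cU$, an involution $J$ of $\cU$ with two infinite-dimensional eigenspaces, and functions $\phi(u,s)$ and $\Psi(u,s)$ of order $2$ for the weight $\rho=(\|u\|^2+s)^{1/2}$, such that $(J\nabla\phi,\Psi)$ is a trap.
\end{lemma}

Restricting a trap to a finite-dimensional subspace must break it somewhere, by Brouwer's theorem. The following lemma repairs a broken Lyapunov inequality. It changes no oracle answer at points where the defect $\Gamma$ vanishes.

\begin{lemma}[Repair]\label{lem:repair}
Let $Z$ be a Euclidean space with an involution $J$, and let $\rho=(1+\|z\|^2)^{1/2}$. Let $f_0$, $V_0$ and $\Gamma\ge0$ be smooth functions on $Z$. Suppose that $\|D^if_0\|,\|D^i\Gamma\|\le C_0\rho^{2-i}$ for $0\le i\le p+1$, that $\|D^iV_0\|\le C_0\rho^{2-i}$ for $0\le i\le2$, and that
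\[
V_0\ge\rho^2/C_0,\qquad\ip{J\nabla f_0}{\nabla V_0}\ge\mu_0\rho^2-\Gamma
\]
for some $\mu_0\in(0,1]$. Give each player one more coordinate. Then there is a smooth game $f\in\cF_p(C,c\mu_0,C)$ on $Z\oplus\real^2$ such that
\[
f(z,0)=f_0(z)\quad\text{and}\quad\nabla f(z,0)=(\nabla f_0(z),0)\qquad\text{whenever }\Gamma(z)=0.
\]
Its equilibrium has the form $(0,t^*)$ with $\|t^*\|\le10$, and $f$ is strongly-convex strongly-concave near it. The constants depend only on $C_0$ and $p$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $p\ge1$ there are constants $M_p$ and $c_p>0$ with the following property. Let $M\ge M_p$, $\kappa\ge1/c_p$ and $\eps\le c_p$. Every deterministic first-order method that makes at most
\[
c_p\,\kappa^{1+1/p}\log(1/\eps)
\]
queries fails on some minimax game in $\cF_p(L,\mu,M)$. The game is $C^\infty$, has $\bigo(\kappa^{1+1/p}\log(1/\eps))$ variables, and is strongly-convex strongly-concave near its equilibrium.
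\end{theorem}

\begin{proof}[Proof sketch]
We attach a slow variable to the trap. Where the potential $\Psi$ stalls, this variable drifts with speed $\mu_0\asymp1/\kappa$ in a direction unknown to the algorithm. At each query we cancel the drift on a window of phases of width about $\omega$. Smoothness of order $p$ permits this if $\omega^p=\mu_0$.

Inside a window the slow variable may make no progress. There we let the Lyapunov function decrease with the phase instead, at rate $\mu_0$. After $T$ queries this correction has total height about $\mu_0\omega T$. It is harmless while that height is a small constant, that is, up to $T\asymp\mu_0^{-1-1/p}$.

We repeat the argument at $\log(1/\eps)$ scales. We then restrict the game to a finite-dimensional subspace containing all queries and answers, and apply Lemma~\ref{lem:repair}. Appendix~\ref{app:main} gives the full proof.
\end{proof}

For fixed $M\ge M_p$, Theorem~\ref{thm:lower} matches Proposition~\ref{prop:upper}. For $p=2$ it matches Theorem~\ref{thm:nm}, so negative momentum is optimal among deterministic methods up to a constant factor.

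\section{Related Works}\label{sec:related}
Negative momentum for games was proposed by \citet{gidel}. \citet{zhangwang} found its local complexity on strongly monotone games, building on the spectral approach of \citet{azizian}. \citet{iqc} obtained the same order globally from integral quadratic constraints. Their tuned parameters, $\eta\approx1/(L\sqrt\kappa)$ and $\beta\approx\kappa^{-1/2}-1$, scale like those of Theorem~\ref{thm:nm}. \citet{swa} proved that alternating negative momentum attains complexity $\kappa$ on strongly-convex strongly-concave games. \citet{sa} showed that treating the players differently improves the optimal constant for quadratic games. Theorem~\ref{thm:lower} shows that neither device improves the order of complexity under stability alone.

Without convexity, constrained minimax problems are intractable in general \citep{dsz}. Tractable classes include those with a weak Minty solution \citep{ddj} and those with a uniformly nondegenerate Hessian \citep{szz}. The class studied here is defined by the behavior of the flow instead. Higher-order integrators have been used for minimization \citep{rk} and for training adversarial networks \citep{qin}, and \citet{rosca} analyzed discretization error in games. Damping the spurious mode of the leapfrog scheme is an old idea in weather prediction \citep{asselin}.

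The lower bound draws on several earlier ideas. Hiding bumps between sample points is the standard way to bound the complexity of initial value problems \citep{kacewicz}. Choosing coordinates adversarially goes back to \citet{ny}. Lemma~\ref{lem:base} is a variant of the path constructions of \citet{linsternfeld} and \citet{hpv}, with a ridge and a valley as in \citet{hy}. In Lemma~\ref{lem:trap}, we correct a metric in small stages as in \citet{nash}, embed it in a flat indefinite space as in \citet{clarke}, and use widely separated gains as in \citet{ff}. \citet{tao} used isometric embeddings to realize given flows inside potential wells. To our knowledge, the realization of a trap by a zero-sum game and the resulting lower bound are new.

\section{Comparison with EG and OGDA}\label{sec:eg}
On a rotation, EG and OGDA drift inward at a speed proportional to the step size. In a stable game, the way to the equilibrium may lead outward first. The two effects can cancel exactly.

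\begin{prop}\label{prop:eg}
Fix $p\ge1$, let $M$ and $\kappa$ be sufficiently large, and let $\eps\le1/2$. For EG and for OGDA, and for every constant step size $\eta>0$, there are a game in $\cF_p(L,\mu,M)$ with three variables and a starting point such that none of the first $c\kappa^2\log(1/\eps)$ iterates satisfies $\|z_t-z^*\|\le\eps\|z_0-z^*\|$.
\end{prop}

The proof, in Appendix~\ref{app:eg}, shows more. For every step size above $C\mu/L^2$, these methods fail to converge on some game in the class.

\section{Discussion}
The local spectrum does not determine the global cost of solving a game. With the same spectral region, the optimal deterministic exponent is $1$ under monotonicity and $1+1/p$ under stability. Negative momentum and OGDA also work for different reasons. The first follows the flow accurately, while the second departs from it in a direction that monotonicity makes safe. Other second-order integrators attain the exponent $1.5$ too. Negative momentum does so with one gradient per step.

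Our results have limits. The lower bound concerns deterministic methods, and its dimension grows with the number of queries. The threshold $M_p$ is large and we have not estimated it. For $M=1$ the Lyapunov function is the squared distance, and the usual analysis of EG gives complexity $\kappa$. We do not determine the complexity for $1<M<M_p$, or the randomized complexity of these minimax games.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
We translate and rescale time so that $z^*=0$ and $L=1$. Then $\|F(z)\|\le\|z\|$ and $\mu=1/\kappa$.

\subsection{Proof of Lemma~\ref{lem:track}}
The function $V$ is nonnegative, vanishes at $0$ and has an $M$-Lipschitz gradient. Hence $V\le\frac M2\|z\|^2$ and $\|\nabla V\|^2\le2MV$. The second inequality shows that $W$ is $\sqrt M$-Lipschitz. Assumption~\ref{ass:stable} gives $W\ge\|z\|$ and $W(\Phi_h(z))\le e^{-\mu h}W(z)$. The claim follows. \qed

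\subsection{Proof of Theorem~\ref{thm:nm}}
Note that $h\le0.01$. Put $b=-\beta=1-4h$ and $\theta=b/(1+b)$, so that $0\le\frac12-\theta\le1.03h$. For $t\ge1$ define
\[
\delta_t=z_t-z_{t-1},\qquad y_t=z_t-\theta\delta_t,\qquad u_t=\delta_t+hF(y_t).
\]
The update reads $\delta_{t+1}=-b\delta_t-(1+b)hF(z_t)$. It implies
\begin{align}
y_{t+1}&=y_t-hF(z_t),\label{eq:y}\\
u_{t+1}&=-bu_t+h\big[F(y_{t+1})+bF(y_t)-(1+b)F(z_t)\big].\label{eq:u}
\end{align}

\textbf{The oscillating mode stays small.} We prove by induction that $\|u_t\|\le3h^2\|y_t\|$. For $t=1$ this holds because $u_1=h(F(y_1)-F(z_0))$ and $\|y_1-z_0\|\le h\|z_0\|$.

Assume the bound at time $t$. Write $r=\|y_t\|$ and $\tilde u=\delta_t+hF(z_t)$. Then
\[
\|\delta_t\|\le1.03hr,\quad\|z_t-y_t\|\le0.52hr,\quad\|z_t\|\le1.01r,\quad\|\tilde u\|\le3.52h^2r.
\]
Since $\delta_{t+1}=-b\tilde u-hF(z_t)$, we also have $\|y_{t+1}-z_t\|=\|\delta_{t+1}\|/(1+b)\le0.54hr$.

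Expand the bracket in \eqref{eq:u} around $z_t$. Its linear part is $DF(z_t)$ applied to
\[
(y_{t+1}-z_t)+b(y_t-z_t)=-b\tilde u-4h^2F(z_t),
\]
a vector of norm at most $7.56h^2r$. On the two segments involved, $\|D^2F\|\le1/(0.98r)$. So the remainders add up to at most $0.3h^2r$. Using \eqref{eq:y} in the last step,
\[
\|u_{t+1}\|\le3h^2r(1-4h)+8h^3r=3h^2r\big(1-\tfrac43h\big)\le3h^2\|y_{t+1}\|.
\]

\textbf{The averaged iterate follows the flow.} Let $x(s)=\Phi_s(y_t)$ for $0\le s\le h$. Assumption~\ref{ass:smooth} gives $\|x\|\le1.02r$, $\|x''\|\le\|x\|$ and $\|x'''\|\le2\|x\|$. By the midpoint rule,
\[
\|x(h)-y_t+hF(x(h/2))\|\le0.09h^3r.
\]
From $z_t=y_t+\theta u_t-\theta hF(y_t)$ and Taylor's formula for $x(h/2)$,
\[
\|z_t-x(h/2)\|\le(1.5+1.03+0.13)h^2r.
\]
With \eqref{eq:y}, these give $\|y_{t+1}-\Phi_h(y_t)\|\le3h^3\|y_t\|$.

Our choice of $h$ makes $3\sqrt Mh^3=3\cdot10^{-4}\mu h$. Lemma~\ref{lem:track} now gives $W(y_{t+1})\le(1-\mu h/2)W(y_t)$. The theorem follows from $\|z_t\|\le1.01\|y_t\|$ and $\|y_1\|\le1.01\|z_0\|$. \qed

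\subsection{Proof of Proposition~\ref{prop:upper}}
Let $h\le1$ and $x(s)=\Phi_s(z)$ on $[0,h]$. The chain rule and Assumption~\ref{ass:smooth} give $\|x^{(i)}\|\le C\|z\|$ for $i\le p+1$. Let $\mathcal I$ be polynomial interpolation at the nodes $0,h/p,\dots,(p-1)h/p$. Define
\[
x_0\equiv z,\qquad x_{i+1}(s)=z-\int_0^s\mathcal I[F\circ x_i].
\]
The errors $E_i=\max\|x_i-x\|$ satisfy $E_0\le Ch\|z\|$ and $E_{i+1}\le Ch(E_i+h^p\|z\|)$. So $z^+=x_p(h)$ costs at most $p^2$ queries and lies within $Ch^{p+1}\|z\|$ of $\Phi_h(z)$. For $h=c(\mu/\sqrt M)^{1/p}$, Lemma~\ref{lem:track} shows that each such step multiplies $W$ by at most $1-\mu h/2$. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:base}}
\textbf{A bounded curve of infinite length.} Let $(e_k)_{k\in\mathbb Z}$ be an orthonormal basis of $\ell^2$. Let $\psi(t)=\exp(-1/(9/4-t^2))$ for $|t|<3/2$, and $\psi(t)=0$ otherwise. Let $\sigma(t)$ be the vector $\sum_k\psi(t-k)e_k$, normalized to unit length.

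At every $t$, at least two consecutive coordinates of $\sigma(t)$ are positive. Since $(\log\psi)''<0$, their ratio has nonzero derivative on the interval where both are positive. Hence $\sigma$ is regular and injective. Also, $\sigma(t+1)$ is a shift of $\sigma(t)$, and $\sigma(t)\perp\sigma(t')$ when $|t-t'|\ge3$. By compactness, $\|\sigma(t)-\sigma(t')\|\ge c\min\{1,|t-t'|\}$.

Put $\gamma(t)=\tanh(t)\sigma(t)$. All its derivatives are bounded, and
\[
\gamma(0)=0,\qquad\|\gamma(t)\|\le\min\{1,|t|\},\qquad t\ip{\gamma(t)}{\gamma'(t)}\ge0.
\]
The curve $\gamma$ obeys the same separation bound as $\sigma$. To see this, write $r=\tanh t$ and $r'=\tanh t'$. If $rr'\ge0$, the squared distance is $(r-r')^2+rr'\|\sigma(t)-\sigma(t')\|^2$. Otherwise it is at least $r^2+r'^2$, because $\sigma$ has nonnegative coordinates.

Hence $\gamma$ has a tubular neighborhood of some uniform radius $2\sqrt{d_0}\le1$. Each $\xi$ in it has a unique nearest point $\gamma(t(\xi))$. By the implicit function theorem, $t(\xi)$ has bounded derivatives of every positive order, and $\nabla t$ is a positive multiple of $\gamma'(t)$ with $\|\nabla t\|\ge c$. Write $n=\xi-\gamma(t)$ and $d=\|n\|^2$. Then $\nabla d=2n\perp\nabla t$.

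\textbf{A trench along the curve.} Choose a smooth nondecreasing function $a$ with $a=0$ on $[0,d_0/2]$ and $a=1$ on $[3d_0/4,\infty)$. Choose a smooth function $b$ with $b'>0$ on $[0,d_0)$ and $b=0$ on $[d_0,\infty)$. Define $\Psi_0=\frac12a(d)\|\xi\|^2+b(d)$ in the tube, and $\Psi_0=\frac12\|\xi\|^2$ outside it. In the tube,
\[
\nabla\Psi_0=a\,\xi+(a'\|\xi\|^2+2b')\,n.
\]
Let $t_0=\sqrt{d_0}/4$ and
\[
\mathcal N=\{d\le d_0/8\}\cup\{d_0/2\le d\le d_0,\ |t|\ge t_0\}.
\]
Outside $\mathcal N$ we have $\|\nabla\Psi_0\|\ge c$. There are three cases.
\begin{itemize}
\item At distance at least $\sqrt{d_0}$ from the curve, $\|\nabla\Psi_0\|=\|\xi\|\ge\sqrt{d_0}$, because $\gamma(0)=0$.
\item If $d_0/8\le d\le d_0/2$, then $\nabla\Psi_0=2b'n$.
\item If $d_0/2\le d\le d_0$ and $|t|\le t_0$, then $\|\gamma(t)\|\le\|n\|/2$. So $\ip{\nabla\Psi_0}{n}\ge(a/2+2b')d\ge c$.
\end{itemize}

\textbf{The field.} Set $\tau_0=t$ on $\{d<d_0/4\}$, and $\tau_0=-|t|$ on $\{d_0/3<d<2d_0,\ |t|>t_0/2\}$. On the first set $\ip{\nabla\tau_0}{\nabla\Psi_0}=0$. On the second set this product is nonpositive, because $t\ip{\gamma}{\gamma'}\ge0$.

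Let $\vartheta\in[0,1]$ be a smooth function of $(d,t)$ with bounded derivatives, supported in these two sets and equal to $1$ on $\mathcal N$. Put $G=\nabla\Psi_0-\vartheta\nabla\tau_0$. Then $\ip{G}{\nabla\Psi_0}\ge\|\nabla\Psi_0\|^2$ everywhere, and $\ip{G}{\nabla\tau_0}\le-\|\nabla\tau_0\|^2$ on $\mathcal N$. The three properties follow. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}
Let $\cX=\real\oplus\ell^2$, with points $x=(x_0,\xi)$, and let $e=(1,0)$. In Steps 1--3 we use the weight $\rho=(\|x\|^2+s)^{1/2}$. It does not involve the variables that are added later.

\textbf{Step 1: a trap that is a Lorentzian gradient field.} Put $s'=s+x_0^2$ and
\[
X=\big(x_0,\sqrt{s'}\,G(\xi/\sqrt{s'})\big),\qquad\Psi=s'\Psi_0(\xi/\sqrt{s'})+C_1x_0^2,\qquad\tau=\tau_0(\xi/\sqrt{s'}).
\]
Where $\|\xi\|\ge2\sqrt{s'}$, we have $X=x$ and $\Psi=\frac12\|\xi\|^2+C_1x_0^2$. Elsewhere $s'\asymp\rho^2$. So $X$ has order $1$ and $\Psi$ has order $2$. Since $\partial_{x_0}\Psi=(2C_1+\bigo(1))x_0$, Lemma~\ref{lem:base} gives (T1) for large $C_1$.

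Suppose $\|\nabla\Psi\|<c_0\rho$ with $c_0$ small. Then $\|\xi\|\le2\sqrt{s'}$ and $|x_0|\le c_0\rho$. Hence $\rho^2\le5s'\le10s$, and $\tau$ is defined. Moreover $\ip{X}{\nabla\tau}\le-c+Cx_0^2/\rho^2$. This gives (T2), so $(X,\Psi)$ is a trap.

The second component of $X$ has norm at least $c\rho$. Therefore $\ip{X}{e}\le(1-c_1)\|X\|$ for some $c_1\in(0,1)$. Define
\[
\phi=x_0\,(x_0^2+\epsilon^2\|\xi\|^2+s)^{1/2}.
\]
This function has order $2$. It satisfies $\partial_{x_0}\phi\ge\epsilon\rho$ and $\|\nabla_\xi\phi\|\le\epsilon\,\partial_{x_0}\phi$. For a small fixed $\epsilon$, the vector
\[
\nu=\frac{\nabla\phi}{\|\nabla\phi\|}-\frac{X}{\|X\|}
\]
thus satisfies $\ip{\nu}{e}\ge c_1/2$. For $0\le\theta\le1$ set
\[
\nu_\theta=(1-\theta)e+\theta\nu,\qquad g(\theta)=I-2\nu_\theta\nu_\theta^\top/\|\nu_\theta\|^2.
\]
Each $g(\theta)$ is an involution depending on $(x,s)$, and $g(0)$ is constant. Since $\|\nu_\theta\|\ge c_1/2$, the derivative $\partial_\theta g$ has order $0$ in Hilbert--Schmidt norm, uniformly in $\theta$.

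The reflection $g(1)$ exchanges the two unit vectors that define $\nu$. Thus $g(1)\nabla\phi=(\|\nabla\phi\|/\|X\|)X$. The scalar factor is $\asymp1$, so $(g(1)\nabla\phi,\Psi)$ is a trap.

\textbf{Step 2: embedding the increments of the metric.} Let $g_k=g(k/N)$. We construct a Hilbert space with an involution $J'$, and maps $h_k(x,s)$ into it, such that
\begin{equation}\label{eq:embed}
Dh_k^\top J'Dh_k=g_k-g_{k-1}.
\end{equation}
The maps $\sqrt Nh_k$ will have order $1$, uniformly in $k$ and $N$. Differentials are taken in $x$.

The map $\zeta=(x/\rho,\cos\log\rho,\sin\log\rho)$ has order $0$. We have
\[
dx=\rho\big[d(x/\rho)+(x/\rho)\,d\log\rho\big],\qquad d\log\rho=\zeta_2\,d\zeta_3-\zeta_3\,d\zeta_2.
\]
So $dx=\rho A\,d\zeta$ for an operator-valued map $A$ of order $0$. Let $B=A^\top(g_k-g_{k-1})A$. Then $NB$ has order $0$ in Hilbert--Schmidt norm. Define
\[
\mathsf a=\big(B\zeta,\,-\tfrac12B,\,-\tfrac12\ip{B\zeta}{\zeta}\big),\qquad\mathsf b=(\zeta,\,\zeta\zeta^\top,\,1).
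\]
These take values in a Hilbert space $\cK$, with the Hilbert--Schmidt product in the middle entry. A direct computation gives $\ip{\mathsf a}{\mathsf b}=0$ and $\ip{d\mathsf a}{d\mathsf b}=\ip{B\,d\zeta}{d\zeta}$. Therefore
\[
\ip{d(\rho\mathsf a)}{d(\rho\mathsf b)}=\rho^2\ip{B\,d\zeta}{d\zeta}=\ip{(g_k-g_{k-1})dx}{dx}.
\]
Let $J'$ exchange the two summands of $\cK\oplus\cK$. Then $h_k=\rho\,(\sqrt N\mathsf a,\mathsf b/\sqrt N)/\sqrt2$ satisfies \eqref{eq:embed}.

We fix $N$ so large that $\|h_k\|\le\rho/2$, and that the map $(x,w)\mapsto\chi(\|w\|/\rho)h_k$ has derivative of norm at most $1/4$.

\textbf{Step 3: flattening the metric.} We prove the following for $k=N,N-1,\dots,0$. There are functions $\phi$ and $\Psi$ of $s$ and $u=(x,w_{k+1},\dots,w_N)$, where $w_i\in\cK\oplus\cK$, such that:
\begin{itemize}
\item $\phi-\frac12\sum_iK_i\ip{J'w_i}{w_i}$ and $\Psi-\frac12\sum_iK_i'\|w_i\|^2$ have order $2$, for some constants $K_i,K_i'>0$;
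\item with $F=(g_k\oplus J'\oplus\dots\oplus J')\nabla\phi$, the pair $(F,\Psi)$ is a trap whose phase is the function $\tau$ of Step 1.
\end{itemize}
Step 1 is the case $k=N$. Assume the statement for some $k\ge1$. The $x$-component $F^x=g_k\nabla_x\phi$ has order $1$. Add a variable $w=w_k$. Write $h=h_k$, $\chi_w=\chi(\|w\|/\rho)$ and $r=w-\chi_wh$, and define
\[
\tilde\phi=\phi+\chi_w\ip{J'r}{Dh\,F^x}+\tfrac K2\ip{J'r}{r},\qquad\tilde\Psi=\Psi+\tfrac{K'}2\|r\|^2.
\]
These functions have the required form, because $\|w\|\le2\rho$ on the support of $\chi_w$. Let $\tilde g=g_{k-1}\oplus J'\oplus\dots\oplus J'$ and $\tilde F=\tilde g\nabla\tilde\phi$. We claim that
\begin{equation}\label{eq:newfield}
\tilde F=(F,\,Dh\,F^x)+\bigo(\|r\|)+K\tilde g\,Dr^\top J'r,
\end{equation}
where the implied constant does not depend on $K$. The last term is the contribution of $\frac K2\ip{J'r}{r}$.

First let $\|w\|\le\rho$, so that $r=w-h$. By \eqref{eq:embed}, the first two terms of $\tilde\phi$ have $x$-gradient
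\[
g_kF^x-Dh^\top J'Dh\,F^x+\bigo(\|r\|)=g_{k-1}F^x+\bigo(\|r\|).
\]
Their $w$-gradient is $J'Dh\,F^x$. Their gradient in the older variables $w_i$ differs from that of $\phi$ by $\bigo(\|r\|)$. This proves \eqref{eq:newfield} in this case. If $\|w\|\ge\rho$, then $\|r\|\ge\rho/2$. All the discrepancies are $\bigo(\rho)$, so \eqref{eq:newfield} holds again.

The vector $Dr\,(F,Dh\,F^x)$ vanishes when $\|w\|\le\rho$, and is $\bigo(\rho)$ otherwise. In both cases it is $\bigo(\|r\|)$. Also, $Dr$ is within $1/4$ of the projection onto $w$, so $\|Dr\,\tilde g\,Dr^\top J'-I\|\le9/16$. Consequently
\[
\ip{r}{Dr\,\tilde F}\ge(\tfrac7{16}K-C)\|r\|^2\ge\|r\|^2
\]
for large $K$. Fix such a $K$. By \eqref{eq:newfield}, the $u$-component of $\tilde F$ is $F+\bigo(\|r\|)$. Hence, for large $K'$,
\[
\ip{\tilde F}{\nabla\tilde\Psi}\ge c\|\nabla\Psi\|^2-C\|\nabla\Psi\|\|r\|+K'\|r\|^2\ge c'\big(\|\nabla\Psi\|^2+\|r\|^2\big).
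\]
Since $\|\nabla_w\tilde\Psi\|\asymp\|r\|$, we have $\|\nabla\tilde\Psi\|\asymp\|\nabla\Psi\|+\|r\|$. Together with $\|w\|\le\|r\|+\rho/2$, this proves (T1).

If $\|\nabla\tilde\Psi\|/\rho$ is small, then so are $\|\nabla\Psi\|/\rho$ and $\|r\|/\rho$. In that case (T2) holds for $(F,\Psi)$, we have $\|w\|\le\rho$, and $\ip{\tilde F}{\nabla\tau}\le-c+C\|r\|/\rho$. This proves (T2) with a smaller $c_0$ and completes the induction.

\textbf{Step 4: changing the weight.} At $k=0$ the involution $J=g_0\oplus J'\oplus\dots\oplus J'$ is constant. Now write $w=(w_1,\dots,w_N)$. In both $\phi$ and $\Psi$, keep the quadratic form in $w$ and multiply the remaining part by $\chi(\|w\|/(\Lambda\rho))$. The new functions have order $2$ for the weight $\bar\rho=(\|u\|^2+s)^{1/2}$.

Nothing changes where $\|w\|\le\Lambda\rho$, and there $\bar\rho\asymp\rho$. Where $\|w\|\ge\Lambda\rho$, the modified parts are $\bigo(\rho^2)$ and have gradients $\bigo(\rho)$, uniformly in $\Lambda\ge1$. For large $\Lambda$ the quadratic forms dominate there. Thus $\Psi$, $\|\nabla\Psi\|^2$ and $\ip{J\nabla\phi}{\nabla\Psi}$ are all $\asymp\bar\rho^2$ in that region. So (T1) and (T2) hold for the weight $\bar\rho$. \qed

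\subsection{Proof of Lemma~\ref{lem:repair}}
The idea is to add a planar variable that can rest only where $\Gamma=0$. Anywhere else it is driven to a region in which the game is replaced by a simple one.

Let $q(v)=\frac12\ip{Jv}{v}$, both on $Z$ and on $\real^2$, where $J=\mathrm{diag}(1,-1)$ on $\real^2$. Multiplying $V_0$ and $\Gamma$ by a constant, we may assume $\sqrt{V_0}\ge100\rho$.

\textbf{A planar inequality.} Let $a^*=(5\sqrt2,5\sqrt2)$, so that $\|a^*\|=10$ and $q(a^*)=0$. Define
\[
\iota(a)=a-\chi(\|a\|/\Lambda)a^*,\qquad U(a)=\tfrac12\|\iota(a)\|^2.
\]
Here $\Lambda\ge20$ is so large that $\|D\iota-I\|\le0.1$. Thus $U(a)\asymp\|a-a^*\|^2$.

Let $\nu$ be smooth, concave and nondecreasing, with $\nu(r)=r$ near $0$ and $\nu=1$ on $[4,\infty)$. For a parameter $d\ge0$, set $m=\nu(\|a\|^2+d)$. We claim that
\begin{equation}\label{eq:planar}
\ip{J\nabla_a[m\,q(\iota(a))]}{\nabla U}\ge mU.
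\end{equation}
If $\|a\|\ge2$, then $m=1$, and the claim follows from $\|D\iota-I\|\le0.1$. If $\|a\|\le2$, put $X=-\ip{Ja^*}{a}$ and $Y=\ip{Ja}{a}$. Since $q(a^*)=0$, the left side of \eqref{eq:planar} equals
\[
2mU+2\nu'\cdot(X+Y/2)(X+Y)\ge2mU-\nu'\|a\|^4/8\ge2mU-m/2.
\]
We used $(X+Y/2)(X+Y)\ge-Y^2/16$ and $r\nu'(r)\le\nu(r)$. As $U\ge32$ here, \eqref{eq:planar} follows.

\textbf{The game.} For $\theta\in\real^2$, let $a=\theta/\rho$ and $d=\Gamma/\rho^2$. Define
\[
f(z,\theta)=q(z)+\chi(\|a\|/2)\big(f_0(z)-q(z)\big)+K\rho^2m\,q(\iota(a)).
\]
For $\|a\|\ge2\Lambda$ this is the quadratic $q(z)+Kq(\theta)$. Hence $\|D^if\|\le C(\rho+\|\theta\|)^{2-i}$ for $i\le p+1$. This gives Assumption~\ref{ass:smooth} about the point $(0,a^*)$.

If $\theta=0$ and $\Gamma(z)=0$, then $m$ and its gradient vanish. So $f$ and $\nabla f$ agree with $f_0$ and $(\nabla f_0,0)$ there. Near $(0,a^*)$ we have $f=q(z)+Kq(\theta-\rho a^*)$. Its Hessian at $(0,a^*)$ is $\mathrm{diag}(J,KJ)$, so it is strongly-convex strongly-concave nearby.

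\textbf{The Lyapunov function.} Consider three functions of $z$ and $v\ge0$:
\[
\Xi_1=\tfrac12\|z\|^2+\rho^2v,\qquad\Xi_2=V_0+\rho\sqrt{V_0}\,(v-50),\qquad\Xi_3=C_2\rho^2(1+v).
\]
We have $\Xi_1\le\Xi_2$ for $1\le v\le30$. For large $C_2$, we have $\Xi_2\le\Xi_3$ for $80\le v\le100$. Interpolate on these two intervals with monotone cutoffs in $v$. This gives a function $\Xi$ with $\partial_v\Xi\asymp\rho^2$, equal to $\Xi_1$ for $v\le1$, to $\Xi_2$ for $30\le v\le80$, and to $\Xi_3$ for $v\ge100$.

Set $V=\Xi(z,U(a))$. It has a bounded Hessian, because it is a quadratic polynomial for $\|a\|\ge2\Lambda$. Since $|\rho-1|\le\|z\|$,
\[
V\asymp\|z\|^2+\rho^2U\asymp\|z\|^2+\|\theta-a^*\|^2.
\]
Let $I_\theta=\ip{J\nabla_\theta f}{\nabla_\theta V}$ and $I_z=\ip{J\nabla_zf}{\nabla_zV}$. The middle term of $f$ depends on $\theta$ only where $2\le\|a\|\le4$. There $m=1$ and $U\ge18$, and the $\theta$-gradient of this term is $\bigo(\rho)$. So \eqref{eq:planar} gives, for a large fixed $K$,
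\begin{equation}\label{eq:Itheta}
I_\theta\ge c\,m\rho^2U.
\end{equation}
We bound $I_z$ in three regions.

\emph{Region 1: $\|a\|\le2$.} Here $32\le U\le72$ and $m\asymp\|a\|^2+d$. We have
\[
V=V_0-\sqrt{V_0}\ip{a^*}{\theta}+\tfrac12(\sqrt{V_0}/\rho)\|\theta\|^2.
\]
Thus $\nabla_zV=\varkappa\nabla V_0+\bigo(\rho\|a\|^2)$, with a scalar $\varkappa\in[0.9,1.1]$.

Since $\Gamma\ge0$ has a bounded Hessian, $\|\nabla\Gamma\|\le C\sqrt\Gamma$. Hence $\|\nabla_zm\|\le C(\|a\|^2+\sqrt d)/\rho$. The function $\rho^2q(\iota(a))=q(\theta)-\rho\ip{Ja^*}{\theta}$ is $\bigo(\rho^2\|a\|)$, and its $z$-gradient is $\bigo(\rho\|a\|)$. It follows that $\nabla_zf=\nabla f_0+\bigo(m\rho)$. As $\Gamma\le Cm\rho^2$, we obtain
\[
I_z\ge0.9\mu_0\rho^2-Cm\rho^2.
\]

\emph{Region 2: $U\le1$.} Here $m=1$. Both $\nabla_zV$ and $J\nabla_zf$ equal $z+\bigo(\rho\sqrt U)$. So $I_z\ge\frac12\|z\|^2-C\rho^2U$.

\emph{Region 3: all other points.} Here $m=1$ and $U\ge1$. Both gradients are $\bigo(\rho\sqrt U)$, so $I_z\ge-C\rho^2U$.

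Finally, use $t=\lambda\theta$ as the actual coordinates of the players, for a small constant $\lambda\le1$. In these coordinates $\ip{J\nabla f}{\nabla V}=I_z+\lambda^{-2}I_\theta$. By \eqref{eq:Itheta}, this is at least $c\mu_0V$ in all three regions. A constant multiple of $V$ satisfies Assumption~\ref{ass:stable}, with equilibrium $(0,\lambda a^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:main}
We may assume $z_0=0$. Fix integers $k,T\ge1$. Consider a method that makes $kT$ queries, counting its output as the last one. We divide them into $k$ rounds of $T$ queries. No constant below depends on $k$ or $T$.

\textbf{Step 1: the slow variable.} Let $v_1,\dots,v_k$ be the standard basis of $\real^k$. For a large constant $\Lambda$, put
\[
\ell_j=(20\Lambda)^{1-j},\qquad y^j=\sum_{i<j}\ell_iv_i,\qquad y^*=y^{k+1},\qquad\hat y_j=\frac{y-y^j}{\ell_j},\qquad t_j=\ip{\hat y_j}{v_j}.
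\]
The balls $B_j=\{\|\hat y_j\|\le2\Lambda\}$, for $1\le j\le k+1$, are nested. Note that $B_{j+1}=\{\|\hat y_j-v_j\|\le0.1\}$.

Let $\pi$ be smooth, with $\pi(t)=\frac12(t-1)^2$ for $|t|\ge1/8$, with $\pi=\frac12$ near $0$, and nonincreasing on $[-1/8,1/8]$. Define
\begin{align*}
P(y)&=\tfrac12\|y\|^2+\ell_k^2+\sum_{j=1}^k\ell_j^2\Big[\tfrac12+\chi(\|\hat y_j\|/\Lambda)\big(\pi(t_j)-\tfrac12t_j^2-\tfrac12\big)\Big],\\
Q(y)&=\tfrac12\|y\|^2+\ell_k^2+\sum_{j=1}^k\ell_j^2\Big[\tfrac12-\chi(\|\hat y_j\|/\Lambda)\,t_j\Big].
\end{align*}
The $j$-th summands are constant outside $B_j$. On $B_{j+1}$ they turn $\frac12\|y-y^j\|^2$ into $\frac12\|y-y^{j+1}\|^2$. So, on $B_j\setminus B_{j+1}$, only the $j$-th summands are active.

There, write $\hat y_j=\hat y^\perp+t_jv_j$. If $\|\hat y_j\|\le\Lambda$, then
\begin{equation}\label{eq:gradPQ}
\nabla P=\ell_j\big(\hat y^\perp+\pi'(t_j)v_j\big),\qquad\nabla Q=\ell_j\big(\hat y^\perp+(t_j-1)v_j\big).
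\end{equation}
If $\Lambda\le\|\hat y_j\|\le2\Lambda$, both gradients are $\ell_j(\hat y_j+\bigo(1))$, uniformly in $\Lambda$. Outside $B_1$ both equal $y$, and on $B_{k+1}$ both equal $y-y^*$.

Let $R_y=(\|y-y^*\|^2+\ell_k^2)^{1/2}$. This weight is $\asymp\ell_j$ on $B_j\setminus B_{j+1}$. For a large fixed $\Lambda$, the formulas above give:
\begin{itemize}
\item $P\asymp Q\asymp R_y^2$, and $\|D^iP\|,\|D^iQ\|\le C_iR_y^{2-i}$;
\item $\ip{\nabla P}{\nabla Q}\ge c\|\nabla P\|^2$;
\item $\|\nabla P\|\ge cR_y$, unless $y\in B_{k+1}$ or $\|\hat y_j\|\le1/4$ for some $j\le k$.
\end{itemize}

\textbf{Step 2: coupling it to the trap.} Take $\cU$, $J$, $\phi$, $\Psi$, $\tau$, $\rho$ and $c_0$ from Lemma~\ref{lem:trap}. Evaluate them at $s=\varsigma P(y)$, for a small constant $\varsigma$. Give $y$ to the minimizing player. Write $z=(u,y)$, $z^\circ=(0,y^*)$ and $R=(\|u\|^2+R_y^2)^{1/2}$, so that $R\asymp\rho$. Put
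\[
f^\flat=\phi+P,\qquad V^\flat=\Psi+Q,\qquad\Theta=\|\nabla_u\Psi\|^2+\|\nabla P\|^2.
\]
The $i$-th derivatives of $f^\flat$ and $V^\flat$ are $\bigo(R^{2-i})$.

Let $E\subset\cU$ be any finite-dimensional $J$-invariant subspace. Let $\Pi$ be the orthogonal projection onto $Z=E\oplus\real^k$, and let $\Delta=(I-\Pi)\nabla f^\flat$. We have
\[
\nabla_yf^\flat=(1+\varsigma\partial_s\phi)\nabla P,\qquad\nabla_yV^\flat=\nabla Q+\varsigma\partial_s\Psi\,\nabla P,
\]
and $\partial_s\phi$ and $\partial_s\Psi$ are bounded. For small $\varsigma$, (T1) and Young's inequality give
\begin{equation}\label{eq:flat}
V^\flat\ge cR^2,\qquad\ip{\Pi J\nabla f^\flat}{\nabla V^\flat}\ge c\Theta-C\|\Delta\|^2.
\end{equation}
For $j\le k$, define
\[
\chi_j=\chi(4\|\hat y_j\|)\;\chi\big(3\|\nabla_u\Psi\|/(c_0\rho)\big).
\]
These functions have disjoint supports. On the support of $\chi_j$, the phase $\tau$ is defined and $R\asymp\ell_j$. By (T2) and Step 1, again for small $\varsigma$,
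\begin{equation}\label{eq:dichotomy}
\Theta\ge cR^2,\quad\text{unless $\chi_j=1$ for some $j$, or }\|z-z^\circ\|\le\ell_k/5.
\end{equation}

\textbf{Step 3: the hidden drift.} For a small constant $\alpha$, let
\[
\omega=(\alpha/T)^{1/(p+1)},\qquad\mu_0=\omega^p\le\sqrt\alpha.
\]
For each $j$, let $S_j\subset\real$ be a set of at most $T$ phases, to be chosen later. Let $H_j$ be the indicator function of $S_j+[-\omega,\omega]$, convolved with a mollifier supported in $[-\omega/2,\omega/2]$. Then
\[
0\le H_j\le1,\qquad H_j=1\text{ on }S_j,\qquad|H_j^{(i)}|\le C_i\omega^{-i},\qquad\mu_0\textstyle\int H_j\le2\alpha.
\]
Define
\[
a_j=-\mu_0\ell_j^2\,\chi_j\,t_j\big(1-H_j(\tau)\chi(|t_j|/\omega)\big),\qquad b_j=-\mu_0\ell_j^2\,\chi_j\int_0^\tau H_j,
\]
and set $f_0=f^\flat+\sum_ja_j$ and $V_0=V^\flat+\sum_jb_j$.

We have $|a_j|\le C\mu_0\ell_j^2$, and $\|D^ia_j\|\le C_i\mu_0\omega^{1-i}\ell_j^{2-i}$ for $i\ge1$. The latter is $\bigo(\ell_j^{2-i})$ for $i\le p+1$, because $\mu_0=\omega^p$. Similarly $|b_j|\le2\alpha\ell_j^2$, $\|\nabla b_j\|\le C\sqrt\alpha\,\ell_j$ and $\|D^2b_j\|\le C$. Thus $f_0$ and $V_0$ have the derivative bounds required in Lemma~\ref{lem:repair}, for the weight $R$, and $V_0\ge cR^2$.

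We claim that, for small $\alpha$,
\begin{equation}\label{eq:rate}
\ip{\Pi J\nabla f_0}{\nabla V_0}\ge c\mu_0R^2-\Gamma,\qquad\text{where }\Gamma=C\|\Delta\|^2+C\ell_k^2\,\chi\big(5\|z-z^\circ\|/\ell_k\big).
\end{equation}
Off the supports of the $\chi_j$, this follows from \eqref{eq:flat} and \eqref{eq:dichotomy}. Where $0<\chi_j<1$, we have $\Theta\ge c\ell_j^2$, while $a_j$ and $b_j$ change the left side by $\bigo(\sqrt\alpha\,\ell_j^2)$. So the claim holds there too.

Now let $\chi_j=1$, so that $\nabla\chi_j=0$ and $|t_j|\le1/2$. We rescale to $\ell_j=1$ and write $H=H_j(\tau)$. Then $\Theta\le C$, and
\[
\nabla a_j=-\mu_0\vartheta v_j+\bigo(\mu_0)\nabla\tau,\qquad\nabla b_j=-\mu_0H\nabla\tau,
\]
where
\[
\vartheta=1-H\frac{d}{dt}\big[t\chi(|t|/\omega)\big]\Big|_{t=t_j}\in[1-H,\,C].
\]
The lower bound on $\vartheta$ holds because $\chi$ is nonincreasing. The $y$-component of $\nabla\tau$ is $\bigo(\|\nabla P\|)$. By \eqref{eq:gradPQ}, $\nabla V^\flat=(0,\hat y_j-v_j)+\bigo(\sqrt\Theta)$. Using (T2) for the second estimate below, we obtain
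\begin{align*}
\ip{\Pi J\nabla a_j}{\nabla V^\flat}&\ge\tfrac12\mu_0(1-H)-C\mu_0\sqrt\Theta,\\
\ip{\Pi J\nabla f^\flat}{\nabla b_j}&\ge c\mu_0H-C\mu_0(\sqrt\Theta+\|\Delta\|),\\
\ip{\Pi J\nabla a_j}{\nabla b_j}&\ge-C\mu_0^2.
\end{align*}
Add these to \eqref{eq:flat} and apply Young's inequality. The sum is at least $c\mu_0-C\mu_0^2-C\|\Delta\|^2$. This proves \eqref{eq:rate}.

\textbf{Step 4: the adversary.} Let the method run on $\real^n\times\real^n$, with $n=3kT+k+1$. We maintain a finite-dimensional $J$-invariant subspace $E\subset\cU$, initially $\{0\}$. In round $j$ we also maintain an isometry, commuting with $J$, between $E\oplus\mathrm{span}(v_1,\dots,v_{j-1})$ and a subspace of $\real^n\times\real^n$.

When a query arrives, we extend the isometry so that it covers the query. This needs at most one new direction for each player, which we take from $\cU$. The query now corresponds to a point $z=(u,y)$ with $y\perp v_j,\dots,v_k$. In particular $t_j=0$ and $y\notin B_{j+1}$, so $a_i$ vanishes near $z$ for all $i>j$.

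If $\chi_j(z)>0$, we put $\tau(z)$ into $S_j$. This guarantees $a_j(z)=0$ and $\nabla a_j(z)=0$, whatever is added to $S_j$ later. So $f_0(z)$ and $\nabla f_0(z)$ are determined by $S_1,\dots,S_{j-1}$, which are already final.

Moreover, $\nabla f_0(z)$ is orthogonal to $v_j,\dots,v_k$. Indeed, since $\pi=\frac12$ near $0$, the $j$-th summand of $P$ has zero gradient at $t_j=0$, and the later summands are locally constant. So $\nabla P(y)$ is a combination of $y$ and $v_1,\dots,v_{j-1}$. The same is then true of $\nabla_yf_0(z)$.

We enlarge $E$ so that it contains $\nabla_uf_0(z)$ and $\nabla_uf^\flat(z)$. This takes at most two more directions for each player. We extend the isometry and return $f_0(z)$ and the image of $\nabla f_0(z)$. At the end of round $j$, we extend the isometry to $v_j$.

After the last round, enlarge $E$ so that each player has $n-1$ dimensions in $Z=E\oplus\real^k$. At every query, $\Delta=0$ and $\|z-z^\circ\|\ge\ell_k$. Hence $\Gamma=0$ at every query.

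The restrictions of $f_0$, $V_0$ and $\Gamma$ to $Z$ satisfy the hypotheses of Lemma~\ref{lem:repair}, with $c\mu_0$ in place of $\mu_0$. To see this, use \eqref{eq:rate}, pass to the variable $(z-z^\circ)/\ell_k$ and divide the three functions by $\ell_k^2$. The lemma yields a game $f\in\cF_p(C,c\mu_0,C)$ on $Z\oplus\real^2$ that agrees with all our answers. We extend the isometry to identify $Z\oplus\real^2$ with $\real^n\times\real^n$. Being deterministic, the method makes exactly the same queries on $f$.

\textbf{Step 5: conclusion.} The $y$-component of the equilibrium of $f$ is $y^*$, and the equilibrium has norm at most $C$. The output has $y\perp v_k$. Therefore
\[
\frac{\|\hat z-z^*\|}{\|z_0-z^*\|}\ge c\,(20\Lambda)^{1-k}.
\]
For small $\eps$, this exceeds $\eps$ for some $k\asymp\log(1/\eps)$. For large $\kappa$, we can choose $T\asymp\kappa^{1+1/p}$ so that $C/(c\mu_0)\le\kappa$, because $\mu_0=(\alpha/T)^{p/(p+1)}$. Multiplying $f$ and all the answers by the constant $L/C$ puts the game in $\cF_p(L,\mu,M)$ for every $M\ge M_p:=C$. \qed

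\section{Proof of Proposition~\ref{prop:eg}}\label{app:eg}
\textbf{The game.} Let $x_1$ and $t$ belong to the minimizer and $x_2$ to the maximizer. Write $z=(x_1,x_2,t)$, $x=x_1+ix_2$ and $r=|x|$. For a large constant $\Lambda$, choose three smooth functions:
\begin{itemize}
\item $\omega(t)\in[0,1]$, equal to $1$ on $[\Lambda,3\Lambda]$ and supported in $[\Lambda/2,4\Lambda]$, with $|\omega'|\le1$;
\item $b(r)\in[0,1]$, equal to $1$ on $[1/2,2]$ and supported in $[1/4,4]$;
\item $\vartheta(t)$, equal to $t^2/2$ outside $[\Lambda,3\Lambda]$, nondecreasing on that interval, and constant near $2\Lambda$.
\end{itemize}
Put $\sigma=\omega(t)\chi(r/4)$, $A=1-2\sigma$ and $\psi=\frac12t^2+b(r)(\vartheta(t)-\frac12t^2)$. Define
\[
f_\epsilon=x_1x_2+\epsilon\big[\tfrac12A\,(x_1^2-x_2^2)+\psi\big],\qquad V_0=\tfrac12(r^2+t^2)-\sigma r^2.
\]
The field of $f_\epsilon$ is $F_0+\epsilon F_1$, where $F_0$ generates rotations of $x$. Let $\Gamma=\ip{\nabla V_0}{F_1}$. Its average over these rotations is
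\[
\bar\Gamma=\partial_rV_0\,\big(Ar+\tfrac14r^2\partial_rA\big)+\partial_tV_0\,\partial_t\psi.
\]
Off the support of $\sigma$, we have $\Gamma=\bar\Gamma=r^2+t^2$. On $[1/4,4]\times[\Lambda,3\Lambda]$, we have $\bar\Gamma=r^2+t\,\partial_t\psi\ge1/16$. On the rest of the support of $\sigma$, we have $\psi=t^2/2$, so $\bar\Gamma\ge t^2-C(1+t)>0$ for large $\Lambda$. Hence $\bar\Gamma\asymp V_0\asymp\|z\|^2$.

The function $\bar\Gamma-\Gamma$ has mean zero on each circle, and its support is compact and avoids $0$. Integrating along the circles gives a smooth $V_1$, with compact support avoiding $0$, such that $\ip{\nabla V_1}{F_0}=\bar\Gamma-\Gamma$. Since $\ip{\nabla V_0}{F_0}=0$,
\[
\ip{\nabla(V_0+\epsilon V_1)}{F_0+\epsilon F_1}=\epsilon\bar\Gamma+\epsilon^2\ip{\nabla V_1}{F_1}\ge c\epsilon\|z\|^2
\]
for small $\epsilon>0$. Thus $kf_\epsilon\in\cF_p(Ck,ck\epsilon,C)$ for every $k>0$. On the annulus $\{1/2\le r\le2,\ t=2\Lambda\}$, its field has $t$-component $0$ and $x$-component $k(-\epsilon-i)x$.

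\textbf{Intermediate step sizes.} Let $\xi=\eta k(-\epsilon-i)$. On the annulus, EG multiplies $x$ by $1-\xi+\xi^2$. OGDA has the characteristic equation $w^2-(1-2\xi)w-\xi=0$. For each method and each small $\theta>0$, the number $e^{i\theta}$ is a multiplier for some
\[
\xi=-i\theta-\theta^2/2+\bigo(\theta^3).
\]
This value of $\xi$ corresponds to $\eta k\asymp\theta$ and $\epsilon\asymp\theta$. For OGDA, the other root is $\bigo(\theta)$.

Start at $x=1$ and $t=2\Lambda$. By induction, all iterates and query points have $r=1+\bigo(\theta)$ and $t=2\Lambda$. The distance to the equilibrium is never halved.

Suppose $\eta L\le2$, and take $\theta=c_1\eta L$ for a small constant $c_1$. Then $Ck\le L$ and $ck\epsilon\ge c_2\eta L^2$. So the game belongs to $\cF_p(L,\mu,M)$ whenever $\eta\ge\mu/(c_2L^2)$.

\textbf{Extreme step sizes.} If $\eta L>2$, take $F(z)=Lz$. The multiplier of EG exceeds $1$. The iterates of OGDA alternate in sign and grow in norm. If $\eta<\mu/(c_2L^2)$, take $F(z)=\mu z$. For both methods, $\|z_{t+1}\|\ge(1-2\eta\mu)\|z_t\|$, and $\eta\mu\le C/\kappa^2$. This gives the stated number of iterations. \qed

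\end{document}
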